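# Detecting sums of real geometric terms is undecidable in high dimension, with long jumps, or with modulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the invariant measure of a homogeneous random walk in the orthant is a finite sum of geometric terms. Chen, Boucherie and Goseling gave an algorithm for positive ratios and nearest-neighbour walks in the quarter-plane that can move North, Northeast or East. We show that no algorithm exists for nearest-neighbour walks in a certain fixed higher dimension, when the ratios are real and may be zero or negative. This holds even if the walk is positive recurrent, every admissible step has positive probability, and the interior probabilities are fixed. In fact, every recursively enumerable set of rationals in $[0,1]$ is the set of parameters at which a mixture of two such walks, in a suitable dimension, has a finite sum as invariant measure. The same sets occur for polynomial families in the quarter-plane, both with bounded jumps and non-zero real ratios, and with finite Markov modulation, nearest-neighbour steps and positive ratios. In all three settings the number of terms has no computable bound.

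## 1 Introduction

Many queueing networks are random walks in an orthant. If the invariant measure is a finite sum of geometric terms, then steady-state performance can be evaluated as easily as for a product form. One would therefore like to recognize this situation from the transition probabilities.

Much is known for nearest-neighbour walks in the quarter-plane. The compensation approach [2] builds the invariant measure term by term, and Adan and Dimitriou [1] give conditions under which it stops after three terms. Chen, Boucherie and Goseling [3, 4] showed that the terms must be pairwise-coupled. In [5] they derived a Detection Algorithm, together with a bound on the number of terms that involves only the interior transition probabilities. For reflected Brownian motion in a wedge, Dieker and Moriarty [7] obtained an explicit criterion. These results suggest that the tractable walks can be recognized in larger classes as well.

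Our first contribution is to show that this fails for nearest-neighbour walks in high dimension, with real ratios. Along a line segment of non-degenerate, positive recurrent walks, the parameters that give a finite sum can form an arbitrary recursively enumerable set of rationals. This is the worst possible behaviour, because the set of such rational parameters is always recursively enumerable.

Our second contribution is to obtain the same sets in the quarter-plane. Here we allow either bounded jumps, as in [9], with non-zero real ratios, or a finite modulating chain. In the modulated case all ratios lie in $(0,1)$, as in [5].

The closest earlier work is that of Gamarnik [10, 11]. He embedded counter machines in walks in the orthant, and proved that stability and exact stationary probabilities are undecidable. This leaves open whether the walks with a closed form can be recognized. In his embedding a counter is a coordinate of the walk and the machine steps are deterministic. We store the counters in a signed measure on the *ratios*, using Chebyshev polynomials, so that the computation survives in a walk that can move in every direction. The coding of counters by prime powers is due to Minsky [12]; see also Conway [6]. The use of one coordinate per control state follows [10].

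Section 2 contains the model and the main results. In Section 3 we turn a computation into a sum of geometric terms. Sections 4 and 5 make this sum part of an invariant measure, in the orthant and in the quarter-plane respectively. Section 6 discusses the limits of the results. Three technical proofs are in the appendices.

## 2 Model and problem statement

### 2.1 Preliminaries

Let $S=\mathbb N_0^d$. Measures are row vectors, and a random walk is identified with its transition matrix. For a matrix $A$ on $S$, put $A(n,n+s)=0$ if $n+s\notin S$.

We call $A$ *$K$-homogeneous* if $A(n,n+s)$ vanishes for $\max_k|s_k|>K$ and depends on $n$ only through $(\min(n_k,K))_{k\le d}$. It is *homogeneous* if this holds for some $K$. Homogeneous functions of $n$ are defined in the same way. Sums, products and transposes of homogeneous matrices are homogeneous. The *interior* is the set where all $n_k\ge K$.

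A $1$-homogeneous walk is a *nearest-neighbour walk*. This is the standard face-homogeneous model [8, 11]. The model of [5] has $d=2$, and it also requires steps that leave an axis to have their interior probabilities.

A *modulated nearest-neighbour walk* has an additional phase in a finite set. Its steps lie in $\{-1,0,1\}^d$. The law of the step and the next phase depends only on the current phase and on which coordinates vanish.

**Definition 1.** The *geometric term* with ratios $\rho=(\rho_1,\dots,\rho_d)$ is $g_\rho(n)=\prod_k\rho_k^{n_k}$, where $0^0=1$. Let $\Gamma$ be a finite or countable set whose closure lies in $(-1,1)^d$. A function $f$ is *induced by* $\Gamma$ if
$$f=\sum_{\rho\in\Gamma}\alpha(\rho)g_\rho,\qquad \alpha(\rho)\in\mathbb R\setminus\{0\},\qquad \sum_{\rho\in\Gamma}|\alpha(\rho)|<\infty .$$
In the modulated case the coefficients may depend on the phase.

A term with a zero ratio lives on the boundary, like the boundary terms in [1, 2]. We write $\delta$ for the unit mass at the origin and $\pi$ for $g_{(1/2,\dots,1/2)}$, in any dimension.

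**Lemma 1.** *Let $f$ be induced by $\Gamma$, and suppose that infinitely many points of $\Gamma$ have no zero coordinate. Then on no set $\{n:\min_k n_k\ge K\}$ is $f$ a finite sum of geometric terms, even with complex ratios.*

*Proof.* Suppose that it is. For each $k$, let $p_k$ be a non-zero polynomial that vanishes at the $k$-th ratios of the finite sum. All moments of the compactly supported measure $p_k(\rho_k)(\rho_1\cdots\rho_d)^K\alpha$ are zero, so this measure vanishes by the Weierstrass theorem. Hence each coordinate of the points in question takes finitely many values, a contradiction. ∎

We will also use a standard fact.

**Lemma 2.** *If $R$ is irreducible and $mR=m$ for a non-zero summable signed measure $m$, then $R$ is positive recurrent and $m$ is a multiple of its invariant probability measure.*

*Proof.* We have $|m|\le|m|R$, and both sides have the same total mass. So $|m|$ is invariant, and so are the positive and negative parts of $m$. ∎

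### 2.2 Main results

In both theorems $\Theta$ is an arbitrary recursively enumerable subset of $\mathbb Q\cap[0,1]$, and $\theta$ ranges over the real interval $[0,1]$.

**Theorem 1.** *There are a dimension $d$ and nearest-neighbour walks $R_0,R_1$ on $\mathbb N_0^d$ with the following properties.*

1. *Their transition probabilities are rational and agree in the interior. Every step in $\{-1,0,1\}^d$ that stays in $S$ has positive probability.*
2. *Each walk $R_\theta=(1-\theta)R_0+\theta R_1$ is positive recurrent, and its invariant measure is induced by a set*
$$\Gamma_\theta\subset\{-\tfrac18,\tfrac12\}\times\{0,\tfrac18,\tfrac12\}\times(0,1)^{d-2}.$$
3. *If $\theta\in\Theta$, then $\Gamma_\theta$ is finite. If $\theta\notin\Theta$, then the invariant measure is not a finite sum of geometric terms, not even on the interior and with complex ratios.*

**Theorem 2.** *In each of the following classes there is a family $R_\theta$ of irreducible, aperiodic, positive recurrent walks in the quarter-plane whose invariant measure is induced by a set $\Gamma_\theta$:*

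*(a) $K$-homogeneous walks, for some $K$, with $\Gamma_\theta\subset\{(\frac12,\frac12)\}\cup(-1,0)^2$;*

*(b) modulated nearest-neighbour walks, for some finite set of phases, with $\Gamma_\theta\subset(0,1)^2$.*

*The transition probabilities lie in $\mathbb Q[\theta]$, those in the interior do not depend on $\theta$, and property 3 of Theorem 1 holds.*

These theorems have a converse.

**Proposition 1.** *Given $k$ and an irreducible, positive recurrent walk with rational transition probabilities in one of these three classes, one can decide whether its invariant measure is induced by at most $k$ points. Hence, for a family of such walks with probabilities in $\mathbb Q[\theta]$, the rational $\theta$ at which the invariant measure is induced by a finite set form a recursively enumerable set.*

*Proof.* Let $m$ be a sum of $k$ geometric terms with unknown real coefficients and unknown ratios in $(-1,1)$. Divide $S$ into cells according to $(\min(n_i,2K))_{i\le d}$. On each cell, and in each phase, $mR-m$ is a sum of at most $k$ geometric terms in the unbounded coordinates. It therefore satisfies a monic recurrence of order $k$ in each of them.

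So $mR=m$ holds everywhere if it holds on $[0,2K+k)^d$. By Lemma 2, we need only decide whether these finitely many polynomial equations have a solution with $m(0)\ne0$. This is decidable by Tarski's theorem [14]. ∎

**Corollary 1.** *Consider nearest-neighbour walks in a suitable fixed dimension, $K$-homogeneous walks in the quarter-plane for a suitable fixed $K$, or modulated nearest-neighbour walks in the quarter-plane with a suitable fixed set of phases. In each class, no algorithm decides whether the invariant measure of an irreducible, positive recurrent walk with rational probabilities is a finite sum of geometric terms with real ratios. When it is, no computable function of the walk bounds the number of terms. Both statements hold with fixed interior probabilities, and in the modulated class they also hold for positive ratios.*

*Proof.* Apply the theorems to a set $\Theta$ that is not recursive. By Proposition 1, a computable bound would give a decision procedure for $\Theta$. ∎

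## 3 Sums of geometric terms that perform a computation

### 3.1 Counter machines

A *program* is a finite directed multigraph with a start vertex $v_0$ and edges $e=1,\dots,p$. Each edge carries integers $k_e,l_e\in\{1,3,5\}$ and a weight $w_e\in\{1,-1,\theta\}$.

The program acts on functions of a vertex and a positive integer. Let $\psi_0$ be the indicator of $(v_0,1)$, and let
$$\psi_{t+1}(v',n')=\sum w_e\,\psi_t(v,n).\tag{1}$$
The sum is over the edges $e$ from $v$ to $v'$ and the $n$ with $k_e\mid n$ and $n'=49\,l_en/k_e$.

**Lemma 3.** *There is a program such that $\psi_t\equiv0$ for some $t$ if and only if $\theta\in\Theta$.*

*Proof.* Take a Turing machine that never halts and enumerates $\Theta$. For each enumerated fraction $a/b$, let it print the word $\mathsf B^b\mathsf A^a\mathsf C$. By [12, Chapter 14], a Turing machine can be simulated step by step by a deterministic machine with two counters, initially zero. Its instructions are "increment" and "branch on zero, otherwise decrement". We insert the print instructions at the corresponding places.

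The vertices of the program are the pairs $(c,h)$, where $c$ is an instruction and $h\in\{0,1\}$. The start vertex is the first instruction with $h=0$. We assign the primes $r=3$ and $r=5$ to the two counters, and use the following edges to the next instruction.

* An increment gives an edge with $(k,l)=(1,r)$ and weight $1$.
* The non-zero branch gives an edge with $(k,l)=(r,1)$ and weight $1$.
* The zero branch gives an edge $(1,1)$ of weight $1$ and an edge $(r,r)$ of weight $-1$. These cancel exactly when $r\mid n$.

All these edges are present for both values of $h$ and preserve $h$. A print instruction gives edges with $(k,l)=(1,1)$ from $h$ to $h'$. Their weights are the non-zero $(h,h')$ entries of
$$\mathsf B=\begin{pmatrix}1&\theta\\0&1\end{pmatrix},\qquad \mathsf A=\begin{pmatrix}1&-1\\0&1\end{pmatrix},\qquad \mathsf C=\begin{pmatrix}0&0\\1&0\end{pmatrix}.$$

Suppose that at time $t$ the machine is at instruction $c$ with counters $i,j$. By induction, $\psi_t$ is supported on the two points $((c,h),49^t3^i5^j)$. Its values there form the vector $(1,0)$ multiplied by the matrices printed so far. The word for $a/b$ maps $(\zeta,0)$ to $((b\theta-a)\zeta,0)$, and the first entry changes only at its last letter. So the vector eventually vanishes if and only if $\theta\in\Theta$. ∎

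We fix this program. Let $\eta$ be rational with $0<\eta<1/(2p+4)$, and put $\psi=\sum_t\eta^t\psi_t$. Since $\sum|\psi_t|\le p^t$, we have $\sum|\psi|\le2$. Every $n$ in the support of $\psi_t$ has the form $49^t3^i5^j$, so these supports are disjoint. Hence $\psi$ has finite support if and only if $\theta\in\Theta$.

### 3.2 Construction of the geometric terms

Let $T_a$ be the Chebyshev polynomial, $T_a(\cos\varphi)=\cos a\varphi$. Put $\chi(z)=1$ if $z$ is an integer congruent to $\pm1$ modulo $105$, and $\chi(z)=0$ otherwise.

Let $\mu_n$ be the signed measure with mass $2\cos(n\varphi)/(105n)$ at each point $\varphi=2\pi h/(105n)$, $0\le h<105n$. Its total variation is at most $2$. Summing over roots of unity gives
$$\int\cos(a\varphi)\,d\mu_n=\chi(a/n),\qquad a\in\mathbb Z.\tag{2}$$
Let $\lambda_n$ be the image of $\mu_n$ under $\cos\varphi$. This measure represents the integer $n$.

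The image of $\mu_n$ under $\cos k\varphi$ integrates $T_a$ to $\chi(ka/n)$. Therefore
$$\text{this image is }\lambda_{n/k}\text{ if }k\mid n,\qquad\text{and it is }0\text{ if }k\in\{3,5\},\ k\nmid n.\tag{3}$$
In the second case, $ka/n$ is either not an integer or a multiple of $k$.

For an edge $e$ that leaves $v$, define two finite atomic signed measures in $(X,Y)\in[-1,1]^2$:
$$\nu_e=\sum_n\psi(v,n)\,\big[\text{image of }\mu_{7n}\text{ under }(\cos7\varphi,\ \cos k_e\varphi)\big],$$
$$\nu'_e=\sum_{n:\ k_e\mid n}\psi(v,n)\,\big[\text{image of }\mu_{49l_en/k_e}\text{ under }(\cos\varphi,\ \cos7l_e\varphi)\big].$$

The next lemma plays the role that pairwise coupling plays in [5].

**Lemma 4.** *Let $e$ be an edge that leaves $v$.*

1. *$\nu_e$ is carried by the curve $T_{k_e}(X)=T_7(Y)$, and $\nu'_e$ by the curve $T_{7l_e}(X)=Y$.*
2. *For all $i,j\ge0$, we have $\int X^iT_s(Y)\,d\nu_e=0$ if $0<s<7$, and $\int T_s(X)Y^j\,d\nu'_e=0$ if $0<s<7l_e$.*
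3. *$\nu_e$ and $\nu'_e$ have the same $Y$-marginal.*
4. *The $X$-marginal of $\nu_e$ is $\Lambda_v=\sum_n\psi(v,n)\lambda_n$, and*
$$\Lambda_v=1_{\{v=v_0\}}\lambda_1+\eta\sum_{\tilde e\text{ into }v}w_{\tilde e}\,\big[X\text{-marginal of }\nu'_{\tilde e}\big].$$
5. *If $\theta\in\Theta$, all these measures have finitely many atoms. Otherwise, $\nu_{e}$ has infinitely many atoms for some edge $e$.*

*Proof.* Part 1 is immediate.

In part 2, the first integrand is a combination of $\cos a\varphi$ with $a\equiv\pm k_es\not\equiv0\pmod 7$. The second is such a combination with $a\equiv\pm s\not\equiv0\pmod{7l_e}$. The indices of the measures $\mu$ are multiples of $7$ and of $7l_e$, respectively, so both integrals vanish by (2).

By (3), both marginals in part 3 equal $\sum_{k_e\mid n}\psi(v,n)\lambda_{7n/k_e}$. Part 4 follows from (3) and (1).

The first statement of part 5 is clear. Let $\theta\notin\Theta$. Then no $\psi_t$ vanishes, so some edge $e$ leaves a vertex $v$ with $\psi(v,n)\ne0$ for infinitely many $n$. If $n,n'$ have no prime factors other than $3,5,7$, then $\chi(n/n')=1$ only for $n=n'$. Hence $\int T_n\,d\Lambda_v=\psi(v,n)$ for such $n$.

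Since $\psi$ is summable, the sequence $\int T_a\,d\Lambda_v$ takes infinitely many values. All atoms of $\Lambda_v$ are real parts of roots of unity. If there were finitely many of them, this sequence would be periodic. So $\Lambda_v$, and hence $\nu_e$, has infinitely many atoms. ∎

### 3.3 A nearest-neighbour system of equations

On the supports of $\nu_e$ and $\nu'_e$ we use the coordinates
$$x=\eta(X-2),\qquad y=-\eta(Y+e+1).$$
Both lie in $[-(p+2)\eta,-\eta]$. Since $T_7$ is odd, the two curves become $F_e=0$ and $F'_e=0$, where
$$F_e=T_{k_e}\Big(2+\frac x\eta\Big)+T_7\Big(e+1+\frac y\eta\Big),\qquad F'_e=T_{7l_e}\Big(2+\frac x\eta\Big)+e+1+\frac y\eta.\tag{4}$$
The moments
$$f_e(i,j)=\int x^iy^j\,d\nu_e,\qquad f'_e(i,j)=\int x^iy^j\,d\nu'_e$$
are sums of geometric terms. We also put $z_s(i,j)=1_{\{j=0\}}\int x^{i+s}\,d\lambda_1$.

For sequences on $\mathbb N_0$, define
$$(fU)(n)=1_{\{n\ge1\}}f(n-1),\qquad (fD)(n)=f(n+1),\qquad fP=f(0)\delta .$$
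Then $UD=I$ and $DU=I-P$. A subscript indicates the coordinate on which a matrix acts. A matrix is *simple* if it is a linear combination of tensor products of $I,U,D,P$. Simple matrices are $1$-homogeneous.

From now on, the constants in $O(\cdot)$ depend only on the program. The following system is in the spirit of Roesser's state-space form [13].

**Proposition 2.** *There is an integer $r$, depending only on the program, such that the following holds for small rational $\xi>0$ and $\eta=\xi^r$. There are functions $h_0=\delta,h_1,\dots,h_{r-1}$ on $\mathbb N_0^2$ with*
$$h_b=\sum_ah_aM_{ab}\qquad(b\ne0).\tag{5}$$
*Each $h_b$ with $b\neq0$ is a positive rational multiple of some $z_s$, or of a translate of some $f_e$ or $f'_e$. A multiple of every $f_e$ and $f'_e$ occurs. The matrices $M_{ab}$ are simple, with coefficients in $\mathbb Q+\mathbb Q\theta$ that are $O(\xi)$. The parameter $\theta$ occurs only in the coefficient of $P_2$.*

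*Proof.* We write down three groups of equations.

First, for $0\le s<105$,
$$z_s=z_{s+1}U_1+\Big(\int x^s\,d\lambda_1\Big)\delta .$$
On the support of $\lambda_1$ we have $T_{105}(2+x/\eta)=1$. So $z_{105}$ can be replaced by a combination of $z_0,\dots,z_{104}$ with coefficients $O(\eta)$.

Second, for an edge $e$ that leaves $v$, put $u_s=f_eD_2^s$ and $\bar u_s=f_eD_1^s$. Then
$$u_s=u_{s+1}U_2+u_sP_2\quad(0\le s\le6),\qquad \bar u_s=\bar u_{s-1}D_1\quad(1\le s\le5),$$
with $\bar u_0=u_0$. We make three replacements on the right.

* The equation $F_e=0$, with $k_e<7$, expresses $u_7$ through $u_0,\dots,u_6,\bar u_1,\dots,\bar u_5$ with coefficients $O(\eta)$.
* For $1\le s\le 6$, Lemma 4(2) expresses $u_sP_2$ through the $u_{s'}P_2$ with $s'<s$, with coefficients $O(\eta)$.
* Lemma 4(4) gives $u_0P_2=1_{\{v=v_0\}}z_0+\eta\sum_{\tilde e\text{ into }v}w_{\tilde e}f'_{\tilde e}P_2$.

Third, put $u'_s=f'_eD_1^s$. We use the equations
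$$u'_s=u'_{s+1}U_1+u'_sP_1\quad(0\le s<7l_e),\qquad \bar u'=u'_0D_2 ,$$
the last of which defines $\bar u'$. As before, $F'_e=0$ and Lemma 4(2) replace $u'_{7l_e}$, and $u'_sP_1$ for $s\ge1$, by combinations with coefficients $O(\eta)$. Lemma 4(3) replaces $u'_0P_1$ by $u_0P_1$.

List the functions in the order $\delta,z_{104},\dots,z_0$, followed for each edge by
$$u_6,\dots,u_0,\quad\bar u_1,\dots,\bar u_5,\quad u'_{7l_e-1},\dots,u'_0,\quad\bar u'.$$
Number them $0,\dots,r-1$. In each equation, earlier functions have coefficients $O(1)$ and all others have coefficients $O(\eta)$. Let $h_a$ be $\xi^a$ times function number $a$. The coefficient from $a$ to $b$ is then multiplied by $\xi^{b-a}$, and it becomes $O(\xi)$ in both cases. ∎

## 4 Nearest-neighbour random walks in the orthant

We prove Theorem 1 in three steps. We turn (5) into one equation in more coordinates. We then move its ratios away from zero. Finally, we make it part of the balance equations of a random walk.

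Throughout this section $\xi=q^2$ for a small rational $q>0$. The dimension will not depend on $q$.

### 4.1 A single equation

Take three copies of each $h_b$ with $b\neq0$, indexed modulo $3$. Write (5) for copy $i+1$ in terms of $h_0$ and the copies $i$. We keep the notation (5) for the enlarged system. Its graph has an arc $ab$ when $h_a$ occurs in the equation for $h_b$. This graph has no loops, no pair of opposite arcs, and no arc into $0$.

Add one coordinate $n_a$ for each vertex $a$ of this graph. The sequence $\gamma=g_qU=(g_q-g_0)/q$ vanishes at zero. With $N=D-q(I-P)$ we have
$$\delta+q\gamma=g_q,\qquad \gamma N=\delta,\qquad \delta N=0.\tag{6}$$

Define functions $\phi_a=\gamma(n_a)$ and $\phi_{ab}=\gamma(n_a)\gamma(n_b)$ of the new coordinates, each multiplied by the indicator that all other new coordinates vanish. Let $\Pi_{a}$ and $\Pi_{ab}$ be the products of the matrices $P_c$ over these other coordinates. Put
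$$f=\delta+q\sum_a\phi_a\otimes h_a+q^2\sum_{\text{arcs }ab}\phi_{ab}\otimes h_a,$$
$$A=q\,\Pi_0U_0+\sum_{\text{arcs }ab}\Pi_{ab}\Big[q(I-P_a)U_b+q^{-1}N_a(I-P_b)M_{ab}\Big].$$
Here $U_0,P_a,U_b,N_a,P_b$ act on new coordinates, and $M_{ab}$ acts on the two old ones. The matrix $A$ is simple, with coefficients $O(q)$.

**Lemma 5.** *We have $f(I-A)=\delta$ and $f(0)=1$.*

*Proof.* By (6), the first term of $A$ maps $f$ to $q\phi_0\otimes h_0$. For an arc $ab$,
$$f\,\Pi_{ab}=\delta+q\phi_a\otimes h_a+q\phi_b\otimes h_b+q^2\phi_{ab}\otimes h_a .$$
By (6), the first term in the bracket maps this to $q^2\phi_{ab}\otimes h_a$, and the second maps it to $q\phi_b\otimes h_aM_{ab}$. Summing over the arcs and using (5) gives $fA=f-\delta$. Since $\gamma(0)=0$, we have $f(0)=1$. ∎

For small $q$, the function $f$ is induced by a set with all coordinates in $[-q,q]$. If $\theta\in\Theta$, this set is finite. Conversely, fixing $n_a=1$ and setting the other new coordinates to zero turns $f$ into $qh_a$. So, by Lemmas 1 and 4(5), the set is infinite if $\theta\notin\Theta$.

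### 4.2 Translation of the ratios

**Lemma 6.** *Let $\hat f$ be obtained from $f$ by adding $c=2q$ to every ratio of every term. Then $\hat f(0)=1$ and $\hat f(I-A')=\delta$, where $A'$ is simple with coefficients in $\mathbb Q+\mathbb Q\theta$ that are $O(q)$. Every term of $A'$ that involves $\theta$ has a factor $P$.*

*Proof.* In one coordinate, let $(fJ)(n)=\sum_k\binom nkc^{n-k}f(k)$ and $J'=P+DJU$. Then
$$g_xJ=g_{x+c},\qquad \delta J'=\delta,\qquad g_xUJ'=g_{x+c}U.$$
Define
$$\hat I=I-cU,\qquad \hat U=U,\qquad \hat D=(D-cI)(I-cU)=D-2cI+cP+c^2U,\qquad\hat P=P.$$
For $B=I,U,D,P$, let $(\beta,\beta')=(1,x),(0,1),(x,x^2),(1,0)$, respectively. A direct calculation gives
$$g_xB=\beta\delta+\beta'g_xU,\qquad g_{x+c}\hat B=\beta\delta+\beta'g_{x+c}U .$$
Thus $g_xJ\hat B=g_xBJ'$ for all $x$. These matrices have finitely many non-zero entries in each column, so $J\hat B=BJ'$.

Expand $I-A$ in tensor products and put a hat on every factor. The result has the form $I-A'$ with $A'$ as stated. Applying $J$ and $J'$ in every coordinate, we obtain
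$$\hat f(I-A')=fJ(I-A')=f(I-A)J'=\delta .$$
Finally, $J$ preserves the value at the origin. ∎

The function $\hat f$ is induced by a set $\hat\Gamma$ with all coordinates in $[q,3q]$. This set is finite if and only if $\theta\in\Theta$.

### 4.3 Construction of the random walk

The matrix $A'$ has entries of both signs, and the equation for $\hat f$ has a source at the origin. Two more coordinates deal with both problems. The next lemma is proved in Appendix A.

**Lemma 7.** *There are a rational $\kappa<0$ and a $1$-homogeneous rational matrix $G$ on $\mathbb N_0^2$ with the following properties. The row sums of $G$ are zero, $G$ is positive on every non-zero nearest-neighbour step within $\mathbb N_0^2$, and*
$$(\pi+\omega)G=0,\qquad\text{where }\ \omega=g_{-1/8}\otimes\big(g_{1/8}+(\kappa-1)\delta\big).$$

*Proof of Theorem 1.* The matrix $W=(U+2D+I+2P)/4$ is stochastic and preserves $g_{1/2}$. On the two extra coordinates, put
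$$B=(4U+8D+33I-32P)\otimes W,\qquad \Delta=(45I-40P)\otimes I.$$
The matrix $B$ is positive on all admissible steps, and $\Delta$ is diagonal. From the row sums and from $g_xU=(g_x-\delta)/x$ we find
$$B\mathbf 1=\Delta\mathbf 1,\qquad \pi B=\pi\Delta,\qquad \omega B=0.\tag{7}$$

Let $W'$ and $P'$ be the tensor powers of $W$ and $P$ over the coordinates of $\hat f$. Choose an integer $C$ such that $CG-B$ is non-negative off the diagonal, and define
$$L=B\otimes(W'-A')+\Delta\otimes(A'-I)+(CG+\Delta-B)\otimes P'.$$
This matrix is $1$-homogeneous, and $L\mathbf 1=0$ by (7).

On admissible steps, the entries of $B\otimes W'$ have a positive lower bound that does not depend on $q$. Since $A'=O(q)$, we can fix $q$ so that $L$ is positive on every non-zero admissible step, for all $\theta\in[0,1]$. Put $R_\theta=I+L/C'$ for a large integer $C'$.

The matrix $R_\theta$ is stochastic and affine in $\theta$. The terms that involve $\theta$ have a factor $P$, so they vanish in the interior. This proves property 1.

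By (7) and Lemma 6,
$$(\pi\otimes\pi)L=C\pi G\otimes\delta,$$
$$(\omega\otimes\hat f)L=-\omega\Delta\otimes\delta+(C\omega G+\omega\Delta)\otimes\delta=C\omega G\otimes\delta .$$
By Lemma 7, $m=\pi\otimes\pi+\omega\otimes\hat f$ satisfies $mR_\theta=m$. It is non-zero and summable, and it is induced by
$$\Gamma_\theta=\{(\tfrac12,\dots,\tfrac12)\}\cup\big(\{-\tfrac18\}\times\{0,\tfrac18\}\times\hat\Gamma\big).$$
Lemma 2 gives property 2, and Lemma 1 gives property 3. ∎

## 5 Random walks in the quarter-plane

In this section $d=2$ and
$$f=\sum_e(f_e+f'_e).$$
By (2), each value $f(i,j)$ involves only finitely many values of $\psi$, with rational coefficients. So $f(i,j)\in\mathbb Q[\theta]$.

For a polynomial in $\theta$, let $|\cdot|$ be the sum of the absolute values of its coefficients. For a homogeneous matrix $A$ over $\mathbb Q[\theta]$, define $|A|$ entrywise, and put
$$\|A\|=\sum_s2^{|s_1|+|s_2|}\sup_n|A(n,n+s)|.$$
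This norm is submultiplicative. It bounds both $|A|\mathbf 1$ and $(\pi|A|)/\pi$.

We call a homogeneous matrix or function *settled* if its rows, or values, at $(i,j)$ do not involve $\theta$ for large $j$. Sums, products and transposes preserve this property. The next two lemmas are proved in Appendices B and C.

**Lemma 8.** *Any two of the curves (4) meet in finitely many points. If $\xi$ is small enough, then $f=fE+b$, where $E$ is a settled homogeneous matrix with $\|E\|<1$, and $b$ has finite support. Both have entries in $\mathbb Q[\theta]$.*

**Lemma 9.** *Let $u,v$ be settled homogeneous functions over $\mathbb Q[\theta]$ with $\sum_n\pi(n)u(n)=\sum_n\pi(n)v(n)$. There is a settled homogeneous matrix $Y_1$ over $\mathbb Q[\theta]$, supported on the steps $(0,0),(1,0),(0,1)$, such that*
$$Y_1\mathbf 1=u,\qquad (\pi Y_1)(n)=\pi(n)v(n).$$
*Its entries are bounded by $4(\sup|u|+\sup|v|)$.*

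*Proof of Theorem 2(a).* Let
$$F(x,y)=\sum_sc_sx^{s_1}y^{s_2}$$
be the product of all the polynomials (4), scaled so that $F(\frac12,\frac12)=1$. For $a>1$ the roots of $T_k(a+z)$ are negative, so its coefficients are positive. Hence all $c_s\ge0$, and $c_0:=c_{(0,0)}$, $c_{(1,0)}$ and $c_{(0,1)}$ are positive.

Put
$$Z=F(D_1,D_2),\qquad Y_0=F(U_1/2,U_2/2),\qquad\Delta=\operatorname{diag}(Z\mathbf 1).$$
Since $(Z\mathbf 1)(n)=\sum_{s\le n}c_s$, we have
$$fZ=0,\qquad \pi Z=\pi,\qquad Y_0\mathbf 1=\mathbf 1,\qquad \pi Y_0=\pi\Delta .$$

Iterate the equation of Lemma 8 $t$ times and multiply by $\Delta-Z$. This gives
$$f\Delta=fV+b',\qquad V=E^t(\Delta-Z),\qquad b'=b(I+E+\dots+E^{t-1})(\Delta-Z).$$
Here $V\mathbf 1=0$, $b'\mathbf 1=0$, and $b'$ has finite support. Moreover, $\|V\|\to0$ as $t\to\infty$.

For a rational $\varepsilon>0$, apply Lemma 9 to
$$u=-\frac{|V|\mathbf 1}{c_0},\qquad v=\frac{\varepsilon b'-\pi V-\pi|V|/c_0}{\pi}.$$
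Its hypothesis holds because $V\mathbf 1=0$ and $b'\mathbf 1=0$. Choose $t$ large and then $\varepsilon$ small. Then, for all $\theta\in[0,1]$, the matrix $Y_0+Y_1$ is non-negative, and it is positive on the steps $(0,0),(1,0),(0,1)$.

Define
$$Y=Y_0+Y_1+|V|/c_0,\qquad L=ZY+V-\Delta .$$
By construction $Y\mathbf 1=\mathbf 1$ and $\pi Y=\pi\Delta+\varepsilon b'-\pi V$. Therefore
$$L\mathbf 1=0,\qquad \pi L=\varepsilon b',\qquad fL=-b'.$$

Since $Z\ge c_0I$, we have $Z|V|/c_0+V\ge0$. Hence
$$L+\Delta\ge Z(Y_0+Y_1)\ge0 .$$
The middle matrix is positive on the zero step and on every admissible unit step. Since $\Delta\le F(1,1)I$, the matrix
$$R_\theta=I+L/F(1,1)$$
is stochastic, irreducible and aperiodic. It is also homogeneous and settled, and it preserves $\pi+\varepsilon f$.

By Lemma 2, $R_\theta$ is positive recurrent and its invariant measure is a multiple of $\pi+\varepsilon f$. If $\theta\in\Theta$, this is a finite sum. Otherwise some $\nu_e$ has infinitely many atoms. By Lemma 8, only finitely many of them lie on another curve, so only finitely many can cancel. Lemma 1 completes the proof. ∎

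*Proof of Theorem 2(b).* Take $K$ even in part (a). Write $(i,j)=(Ki'+a,Kj'+b)$ with $0\le a,b<K$, and regard $(a,b)$ as the phase. Then $R_\theta$ is a modulated nearest-neighbour walk in $(i',j')$. A term $\rho^i\sigma^j$ becomes
$$\rho^a\sigma^b\,(\rho^K)^{i'}(\sigma^K)^{j'},$$
which has positive ratios. The negative ratios in part (a) lie in $(-\frac12,0)$, so distinct terms remain distinct. Lemma 1 applies in each phase. ∎

## 6 Conclusion and discussion

In the setting of [5], fixed interior probabilities bound the number of terms. By Tarski's theorem, the parameters of a polynomial family that give a finite sum then form a finite union of points and intervals. We have shown that in three larger settings they can form any recursively enumerable set of rationals in $[0,1]$. Every walk that we constructed is positive recurrent, and its invariant measure is an absolutely convergent series of geometric terms. What cannot be decided is whether that series stops.

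The results have the following limits.

* The dimension, the jump size and the number of phases in Corollary 1 come from a universal machine and are large. We make no claim about small values such as $d=3$ or $K=2$.
* Theorem 1 uses a negative ratio in one coordinate and a zero ratio in another. Its steps away from the boundary need not have their interior probabilities. We obtain strictly positive ratios only in the modulated case.
* In Theorem 2(a) the terms lie on several distinct curves. The construction does not treat walks whose interior balance equation defines an irreducible curve.

## Appendix A: Proof of Lemma 7

Denote the rate of the step $(s,t)$ by $p_{s,t}$ in the interior, $h_{s,t}$ on the horizontal axis, $v_{s,t}$ on the vertical axis, and $o_{s,t}$ at the origin. For a small rational $\tau\ge0$, impose
$$p_{1,-1}=p_{-1,1}=21,\quad p_{1,1}=p_{1,0}=\tau,\quad p_{-1,-1}=4\tau,\quad p_{-1,0}=2\tau,\quad p_{0,-1}=2p_{0,1},$$
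$$v_{1,t}=p_{1,t},\qquad v_{0,-1}=2v_{0,1},\qquad h_{1,1}=\tfrac{13}2,\qquad h_{-1,1}=24,\qquad o_{1,t}=h_{1,t}.$$
Steps to the right have the same rates in column $0$ as in the other columns. So the balance equation at $(i,j)$ has the same form for all $i\ge1$. We determine the remaining unknowns one after another.

*States with $j\ge2$.* Here $\pi$ satisfies detailed balance. For $\omega$, the interior and the vertical axis each give one linear equation. At $\tau=0$ they read
$$\tfrac{21}4p_{0,1}=84,\qquad \tfrac{21}4v_{0,1}=42,$$
so $p_{0,1}=16$ and $v_{0,1}=8$.

*States $(i,1)$ with $i\ge1$.* Given the interior equations, $\pi$ and $\omega$ are balanced if
$$\sum_sh_{s,1}2^s=\sum_sp_{s,1}2^s,\qquad \kappa\sum_sh_{s,1}(-8)^s=\sum_sp_{s,1}(-8)^s .$$
At $\tau=0$ this gives $h_{0,1}=\frac32$ and $\kappa=-\frac14$.

*States $(i,0)$ with $i\ge1$.* We need
$$y\sum_sp_{s,-1}x^{-s}+k\Big[\sum_{s=\pm1}h_{s,0}(x^{-s}-1)-\sum_sh_{s,1}\Big]=0$$
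for $(x,y,k)=(\frac12,\frac12,1)$ and for $(x,y,k)=(-\frac18,\frac18,\kappa)$. At $\tau=0$ these equations are
$$\tfrac12h_{-1,0}-h_{1,0}=5,\qquad 9h_{1,0}+\tfrac98h_{-1,0}=36,$$
so $h_{1,0}=\frac{11}5$ and $h_{-1,0}=\frac{72}5$.

*The state $(0,1)$.* Balance of $\pi+\omega$ determines $o_{0,1}$. At $\tau=0$ the equation is
$$\tfrac34\,o_{0,1}+24\cdot\tfrac{17}{32}+16\cdot\tfrac{17}{64}=45\cdot\tfrac58,$$
so $o_{0,1}=\frac{89}6$.

Balance at the origin follows by summing all the other equations.

At $\tau=0$, each of these linear systems is non-singular, every rate found from them is positive, and $\kappa<0$. By continuity the same holds for small rational $\tau>0$. All rates are then positive and rational. ∎

## Appendix B: Proof of Lemma 8

Index the $2p$ polynomials (4), and the corresponding measures and moment functions, by $c$. In the variables $\tilde x=x/\eta$ and $\tilde y=y/\eta$, these polynomials do not depend on $\eta$.

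Each $F'_e$ is monic and linear in $\tilde y$, so it is irreducible. If $\tilde x$ and $\tilde y$ have weights $7$ and $k_e$, then the leading part of $F_e$ is $2^{k_e-1}\tilde x^{k_e}+64\tilde y^7$. This is irreducible because $\gcd(k_e,7)=1$, and hence so is $F_e$.

No two of the polynomials are proportional. Indeed, $e$ can be read from the coefficients of $\tilde y^7$ and $\tilde y^6$ in $F_e$. For the monic $F'_e$, it can be read from the degree in $\tilde x$ and the constant term. So the polynomials are pairwise coprime, which proves the first claim.

Let $G_c=\prod_{c'\ne c}F_{c'}$. The resultant of $F_c$ and $G_c$ with respect to $\tilde y$ is a non-zero polynomial in $\tilde x$ that lies in the ideal $(F_c,G_c)$. Multiply all these resultants and $\tilde x\,(T_{105}(2+\tilde x)-1)$. Return to the variable $x$, and scale the product to a monic polynomial $Q(x)$. Its degree $k$ does not depend on $\eta$, and its other coefficients are $O(\eta)$.

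On the curve $F_c=0$, the polynomial $Q$ equals a multiple of $G_c$, and $G_c$ vanishes on all the other curves. Hence $f_cQ(D_1)$ is obtained from $f$ by applying a polynomial in $D_1,D_2$. Moreover, $Q(D_1)$ annihilates $\delta$ and every $z_s$. So there are rational polynomials $H_a$ with
$$h_aQ(D_1)=fH_a(D_1,D_2)\qquad\text{for all }a.\tag{8}$$

The function $f$ is a linear combination of the $h_a$. For small $\xi$, iterating (5) $t$ times gives
$$f=\sum_ah_aB_a\quad\text{outside a finite set},\qquad \|B_a\|\le C_\xi2^{-t},$$
where the $B_a$ are homogeneous and settled, and $C_\xi$ does not depend on $t$.

By homogeneity, the columns $(i,j)$ of $B_aQ(D_1)$ and $Q(D_1)B_a$ agree for large $i$. Hence, by (8),
$$fQ(D_1)=f\sum_aH_a(D_1,D_2)B_a$$
at all $(i,j)$ with $i$ large. It follows that $f=fE_1$ at all $(i,j)$ with $i$ large, where
$$E_1=\Big[D_1^k-Q(D_1)+\sum_aH_a(D_1,D_2)B_a\Big]U_1^k,\qquad \|E_1\|\le O(\eta)+C'_\xi2^{-t}.$$

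The same argument applies to the second coordinate, with $\tilde y$ as the extra factor in $Q$. It gives a matrix $E_2$ with $f=fE_2$ for large $j$. Choose $\xi$ small and then $t$ large, so that both norms are below $\frac12$. For a large integer $K_0$, put
$$E=E_1\operatorname{diag}\big(1_{\{i\ge K_0\}}\big)+E_2\operatorname{diag}\big(1_{\{i<K_0\le j\}}\big),\qquad b=f\cdot1_{\{i,j<K_0\}} .$$
Then $f=fE+b$ and $\|E\|<1$. ∎

## Appendix C: Proof of Lemma 9

Put $w=v-u$ and $\bar w(j)=\sum_{i\ge0}2^{-i-1}w(i,j)$. Define
$$a_1(i,j)=\sum_{k\ge1}2^{-k}\big(w(i+k,j)-\bar w(j)\big),\qquad a_2(i,j)=\sum_{k\ge1}2^{-k}\,\bar w(j+k).$$
These functions are homogeneous and settled, and their values lie in $\mathbb Q[\theta]$. They satisfy $|a_1|\le2\sup|w|$ and $|a_2|\le\sup|w|$.

Let $Y_1$ have the entries $a_1$, $a_2$ and $u-a_1-a_2$ on the steps $(1,0)$, $(0,1)$ and $(0,0)$. Then $Y_1\mathbf 1=u$, and the stated bound holds.

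The flows $J_k=\pi a_k$ are
$$J_1(i,j)=\sum_{i'>i}\pi(i',j)\big(w(i',j)-\bar w(j)\big),\qquad J_2(i,j)=\sum_{j'>j}\pi(i,j')\,\bar w(j').$$
The first formula vanishes at $i=-1$ by the definition of $\bar w$. The second vanishes at $j=-1$ because $\sum_n\pi(n)w(n)=0$. So, at every state $(i,j)$,
$$(\pi Y_1)(i,j)=\pi u+J_1(i-1,j)-J_1(i,j)+J_2(i,j-1)-J_2(i,j)=\pi u+\pi(w-\bar w)+\pi\bar w=\pi v .$$
∎
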